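# Structural Relaxation versus Adaptive Convex Certificates: The Worst-Case Cost of Bounding MAP on a Fixed Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

One can bound the MAP value of a graphical model by detaching factors until exact inference is affordable. Compensation, recovery of constraints, cutting planes and search all aim to improve this bound. We determine how much they can gain in the worst case, when the structure and the ranges of the factors are fixed and the number of states $q$ grows. We study certificates whose linear, semidefinite or other convex constraints are selected from a library *after the model is seen*, and we charge only for the constraints selected. The library may hold $\exp(q^{o(1)})$ constraints, and those that are not semidefinite must have dimension $q^{o(1)}$. For every error tolerance, the optimal worst-case cost is $q^{\omega-o(1)}$, where $\omega$ is the smallest jointree cluster size attainable by detaching factors whose total range is within the tolerance. An uncompensated relaxation therefore has the optimal exponent at every level of accuracy. In the same setting, we find the best approximation ratio at each exponent for nonnegative factors.

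## 1 Introduction

A structural relaxation trades accuracy for treewidth [1, 3]. Choi and Darwiche [1] proposed winning back some of that accuracy by *compensation*, which adds unary parameters to the relaxed model. Their REC-I compensation gives upper bounds on the MAP value and on the values of partial assignments, as branch-and-bound search requires. One may go on to *recover* relaxed constraints [2], or to add clusters to a linear program [4], guided by the model at hand.

These methods raise a common question. Given a budget, how much better than plain relaxation can a certified bound be? We answer it in the worst case, for every fixed structure and a growing number of states $q$. Suppose that plain relaxation needs clusters of size $\omega$ to guarantee error $\varepsilon$. Then every scheme in a broad class of convex certificates needs cost $q^{\omega-o(1)}$ for the same guarantee. The class allows any model-dependent selection from $\exp(q^{o(1)})$ constraints, each either semidefinite or of dimension $q^{o(1)}$.

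Treewidth is already known to limit exact inference under complexity assumptions [5, 6, 8]. There are also unconditional bounds on linear descriptions of the marginal polytope [7]. These results leave at least a constant factor in the exponent undetermined. For the Sherali–Adams hierarchy, the level needed for exactness is understood [9, 10], and sufficient conditions for approximation are known [11].

The closest work in technique concerns lower bounds for general linear and semidefinite programs [12, 13], which are now exponential in the number of variables [14, 15]. In that work the feasible region is fixed before the objective is given. It therefore does not bound the number of constraints that a recovery or cutting-plane method selects. Our bound does, and it gives the exact exponent for each structure and each tolerance.

We review relaxations in Section 2, define certificates in Section 3, and state the main result in Section 4. Section 5 presents the two theorems behind it. Proofs are in Appendix A.

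## 2 MAP Values and Relaxations

Let $X_1,\dots,X_n$ take states in $[q]$, where $q\ge2$. A *structure* is a nonempty finite family $\mathcal H$ of nonempty scopes $e\subseteq[n]$, with weights $w_e>0$. Let $a=\max_e|e|$, $w(F)=\sum_{e\in F}w_e$ and $W=w(\mathcal H)$. A *model* assigns a factor $\psi_e:[q]^e\to[0,w_e]$ to each scope. In the log domain, its values are

$$\mathsf{map}(\mathbf x)=\sum_e\psi_e(\mathbf x_e),\qquad \mathsf{map}^\star=\max_{\mathbf x}\mathsf{map}(\mathbf x).$$

For $S\subseteq\mathcal H$, let $\mathrm{tw}(S)$ be the treewidth of the graph that joins two variables when they share a scope in $S$.

A relaxation clones variables and drops equivalence constraints $X_i\equiv X_j$ between clones. We treat clones that remain tied as one variable. In particular, we can *detach* a set $F$ of factors by giving each of them its own clones. This yields

$$\mathsf{r\text{-}map}^\star=\max_{\mathbf x}\sum_{e\notin F}\psi_e(\mathbf x_e)+\sum_{e\in F}\max\psi_e,\qquad \mathsf{map}^\star\le\mathsf{r\text{-}map}^\star\le\mathsf{map}^\star+w(F). \tag{1}$$

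The relaxed model has a jointree with clusters of size at most $\max\{a,\mathrm{tw}(\mathcal H\setminus F)+1\}$. For a tolerance $\varepsilon\ge0$, define

$$\omega(\varepsilon)=\min_{F:\ w(F)\le\varepsilon}\ \max\{a,\ \mathrm{tw}(\mathcal H\setminus F)+1\}. \tag{2}$$

A compensation adds parameters $\theta(X_i)$ and $\theta(X_j)$ for each of the $k$ dropped constraints. Write $\mathsf{c\text{-}map}(\cdot)$ for its values, maximized over unassigned variables. The REC-I condition of [1] is

$$\mathsf{c\text{-}map}(X_i{=}x)=\mathsf{c\text{-}map}(X_j{=}x)=(1+k)\,[\theta(X_i{=}x)+\theta(X_j{=}x)]. \tag{3}$$

Let $\mathbf z$ be a partial assignment, copied to all clones. Under Equation 3, every completion of $\mathbf z$ has value at most $U_{\mathbf z}=\mathsf{c\text{-}map}(\mathbf z)/(1+k)$ [1]. Dual decomposition instead requires $\theta(X_i{=}x)+\theta(X_j{=}x)=0$, and its bound is $U_{\mathbf z}=\mathsf{c\text{-}map}(\mathbf z)$ [2]. Plain relaxation is the case $\theta=0$.

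## 3 Certificates

A convex relaxation proves a bound $U$ by writing $U-\mathsf{map}(\mathbf x)$ as a sum of functions known to be nonnegative. We take this as our definition.

**Definition 1** A *library* on $[q]^n$ consists of $M$ blocks, of two kinds.

- A *semidefinite block* of order $r$ is any map $A$ from assignments to $r\times r$ positive semidefinite matrices. Its *terms* are the functions $\mathbf x\mapsto\mathrm{Tr}(A(\mathbf x)B)$ with $B\succeq0$. Its cost is $r$.
- A *convex block* is any vector space of real functions on $[q]^n$ of dimension at most $d$, where $d\ge1$. Its terms are all its nonnegative members. Its cost is 1.

The *complexity* of the library is $\lambda=\log M+d\log q$.

**Definition 2** A *certificate* for a model is an identity

$$U-\mathsf{map}(\mathbf x)=\sum_j g_j(\mathbf x)\quad\text{for all }\mathbf x, \tag{4}$$

where the $g_j$ are terms of distinct blocks. Its *cost* is the total cost of those blocks, and its *error* is $U-\mathsf{map}^\star$.

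The library may depend on the structure and on $q$. The selection of blocks and terms may depend on the whole model, and finding it is free.

Consider a cutting-plane method that stops with $r$ inequalities from a pool of $M$. By linear programming duality, it has a certificate of cost at most $r$, whatever auxiliary variables and valid equations it uses. A fixed semidefinite formulation of order $r$ gives certificates from one block of order $r$, by the factorization theorem [16]. Convex blocks allow other low-dimensional constraints, such as relative entropy inequalities.

The *table library* has one block of order 1 for the indicator of each partial assignment, so its complexity is $O(\log q)$. It already covers compensation, recovery and search.

**Proposition 1** *Let a family of partial assignments $\mathbf z$ partition $[q]^n$. For each $\mathbf z$, choose any relaxation, a jointree for it, and one of the bounds $U_{\mathbf z}$ of Section 2. Then $U=\max_{\mathbf z}U_{\mathbf z}$ has a table certificate. Its cost is at most the sum, over $\mathbf z$, of the number of entries of the jointree for $\mathbf z$ that are compatible with $\mathbf z$.*

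## 4 The Cost of a Bound

**Theorem 1** *Fix a structure and a tolerance $\varepsilon\ge0$, and let $\omega=\omega(\varepsilon)$. There are constants $c,C>0$ such that the following hold for all $q\ge2$.*

1. *Every model has a table certificate of error at most $\varepsilon$ and cost at most $Cq^\omega$. It comes from one fixed relaxation, without compensation.*
2. *For every library of complexity $\lambda$, there is a model whose certificates of error at most $\varepsilon$ all cost at least $c\,(q/\lambda)^\omega$.*
3. *For the table library, the lower bound improves to $c\,q^\omega$.*

*The models in parts 2 and 3 can be taken with $\psi_e\in\{0,w_e\}$.*

When $\lambda=q^{o(1)}$, the exponents in parts 1 and 2 agree. For the methods of Proposition 1, with cost counted as there, the worst-case saving over plain relaxation is at most a constant factor. Some restriction on $\lambda$ is necessary: Proposition 2, at the end of the appendix, shows that libraries of complexity $q^\gamma$ can lower the exponent, for any $\gamma>0$.

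For example, take all pairs of $n$ variables as scopes, with unit weights, and let $2\le t<n$. The largest graphs of treewidth below $t$ have $(t-1)n-\binom t2$ edges. Hence cost $O(q^t)$ guarantees error $\binom{n-t+1}{2}$. With $\lambda=q^{o(1)}$, guaranteeing any smaller constant requires cost $q^{t+1-o(1)}$.

We next consider multiplicative error. For an integer $t\ge a$, let $\rho_t$ be the fractional cover number of $\mathcal H$ by subfamilies of treewidth below $t$:

$$\rho_t=\min\Big\{\sum_{S:\ \mathrm{tw}(S)<t}y_S\ :\ y\ge0,\ \ \sum_{S\ni e}y_S\ge1\text{ for all }e\Big\}.$$

**Corollary 1** *Fix the scopes and $t\ge a$, and allow arbitrary nonnegative factors. Table certificates of cost $O(q^t)$ guarantee $U\le\rho_t\,\mathsf{map}^\star$. For any fixed $1\le\rho<\rho_t$, guaranteeing $U\le\rho\,\mathsf{map}^\star$ from a library of complexity $\lambda$ requires cost $\Omega((q/\lambda)^{t+1})$.*

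For graphs, $\rho_2$ is the fractional arboricity. Covering by forests is a known approximation method; see [23]. The corollary shows that on each graph its ratio is optimal up to cost $q^{3-\gamma}$, for any $\gamma>0$, when $\lambda=q^{o(1)}$.

## 5 Two Ingredients

Let $\Sigma$ be a finite set of *colors*. Let $V_t$ be the span of the real functions on $\Sigma^n$ that depend on at most $t$ variables. A *pseudo-distribution of level $t$* is a real function $D$ on $\Sigma^n$ such that, under uniform averaging,

$$\mathbb E[D]=1,\qquad \mathbb E[Dg^2]\ge0\quad\text{for all }g\in V_t.$$

We write $\tilde{\mathbb E}f=\mathbb E[Df]$. Since an indicator is its own square, the marginals on at most $t$ variables are true distributions.

### 5.1 A model on which nothing can be won back

**Theorem 2** *Fix the scopes, an integer $t\ge a$, and $\eta>0$. There are a finite set $\Sigma$, relations $C_e\subseteq\Sigma^e$, and a pseudo-distribution of level $t$ such that:*

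1. *for every $\sigma\in\Sigma^n$, the family $\{e:\sigma_e\in C_e\}$ has treewidth below $t$;*
2. *each relation $C_e$ holds with pseudo-probability at least $1-\eta$.*

The difficulty is to reach level exactly $t$. On $N$ binary variables, every nonnegative pairwise function is a sum of squares from $V_{\lceil N/2\rceil}$ [19]. We show that with enough colors even $V_{N-1}$ is insufficient. The construction combines two familiar ideas. One is Fourier analysis of the distance to a lattice, as in [21]. The other is that a radial function can be positive definite in low dimensions only [22]. We transfer the construction to other structures through brambles [17], which were used for consistency and linear programming lower bounds in [10, 18].

### 5.2 From pseudo-distributions to libraries

A *coloring* $\tau$ gives a color $\tau(v,x)\in\Sigma$ to each *cell* $(v,x)\in[n]\times[q]$. Write $\tau(\mathbf x)=(\tau(1,x_1),\dots,\tau(n,x_n))$.

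**Theorem 3** *Let $f\ge0$ on $\Sigma^n$, and suppose $\tilde{\mathbb E}f<0$ for some pseudo-distribution of level $t\ge0$. There is $c>0$ such that the following holds for every $q\ge2$ and every library of complexity $\lambda$. If for each coloring $\tau$ the function $f\circ\tau$ is a sum of terms of total cost at most $r$, then $r\ge c\,(q/\lambda)^{t+1}$.*

This builds on Lee, Raghavendra and Steurer [13, Theorem 1.8]. For one fixed block, and in their Boolean setting, their bound is $(q/\log q)^{t/2}$ in our notation. We follow their plan of degree reduction followed by a low-degree argument. We also rescale each block separately, using John's position as in [20], so that only the selected blocks contribute to the normalization. This step permits selection from a library, and it gives the exponent $t+1$.

## 6 Discussion

For a fixed structure with many states, Equation 2 gives the whole worst-case trade-off between error and cost exponent, for libraries of complexity $q^{o(1)}$. A guarantee that compensation or recovery improves this exponent must therefore assume more about the factors than their scopes and ranges.

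The result has limits. Our constants depend on the structure, and the hard models may need very many states, so we make no claim about binary or typical models. Estimates without certificates, such as those of max-product belief propagation, are not covered. Neither are methods that merge states in arbitrary model-dependent ways, since their libraries are exponential in $q$. The exact dependence on $\lambda$, between Theorem 1 and Proposition 2, remains open.

## A Proofs

**Proof of Proposition 1** Fix $\mathbf z$, and let $\mathbf x$ extend $\mathbf z$, with its states copied to all clones. Under Equation 3,

$$\mathsf{c\text{-}map}(\mathbf x)=\mathsf{map}(\mathbf x)+\frac1{1+k}\sum_{X_i\equiv X_j}\mathsf{c\text{-}map}(X_i{=}x_i).$$

Rearranging,

$$(1+k)\,[U_{\mathbf z}-\mathsf{map}(\mathbf x)]=[\mathsf{c\text{-}map}(\mathbf z)-\mathsf{c\text{-}map}(\mathbf x)]+\sum_{X_i\equiv X_j}[\mathsf{c\text{-}map}(X_i{=}x_i)-\mathsf{c\text{-}map}(\mathbf x)].$$

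For dual decomposition and plain relaxation, $U_{\mathbf z}-\mathsf{map}(\mathbf x)$ is just the first bracket on the right.

Each bracket is a sum of nonnegative cluster tables. To see this, pass max-sum messages toward a root of the jointree. At each cluster, the outgoing message minus the local factors and incoming messages is nonnegative, and these differences telescope. For the first bracket, we use evidence $\mathbf z$ and let the root send its maximum. For the bracket of $X_i$, we use no evidence, choose a root containing $X_i$, and let it send its max-marginal on $X_i$.

Add the tables cluster by cluster, and absorb $U-U_{\mathbf z}\ge0$ into one of them. As a function of $\mathbf x$, the indicator of a table entry times the indicator of $\mathbf z$ is either zero or the indicator of a partial assignment. Summing over $\mathbf z$ gives Equation 4. $\square$

**Lemma 1** *For every $N\ge3$, there are a finite set $\Sigma$, a function $f(\xi)=\sum_{i<j}f_{ij}(\xi_i,\xi_j)\ge0$ on $\Sigma^N$, and a pseudo-distribution of level $N-1$ with $\tilde{\mathbb E}f<0$.*

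**Proof** *Step 1: the function.* Let $m\ge3N$ be large. Let $R$ be the radius of a ball of volume 1 in $\mathbb R^m$, so that $R^2\sim m/(2\pi e)$. By the Minkowski–Hlawka theorem [24], there is a lattice $\Gamma$ of covolume 1 whose nonzero vectors have length at least $R$. Its dual lattice $\Lambda$ also has covolume 1. By comparing volumes, some point $y_0$ is at distance at least $R$ from $\Lambda$. For $s\in\Lambda$ and $\xi\in\Lambda^N$, put

$$\Phi(s)=|s-y_0|^2-R^2\ge0,\qquad f(\xi)=\Phi(\xi_1+\dots+\xi_N).$$

Since $f$ is quadratic, it is a sum of pairwise functions.

*Step 2: a signed weight.* Fix a smooth real radial function $h$ on $\mathbb R^{3N}$, supported in the ball of radius $1/3$, with $\int h^2=1$. The convolution $h*h$ is smooth and radial. By Whitney's theorem on even functions [25], it equals $\kappa(|u|^2)$ for a smooth $\kappa$. We have $\kappa(0)=1$, and $\kappa$ vanishes beyond $4/9$.

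Write $\chi_u(y)=\exp(2\pi i\langle u,y\rangle)$. Let $\nu$ be the real Schwartz function on $\mathbb R^m$ with

$$\hat\nu(u)=\int\nu\,\chi_{-u}=\kappa(N^2|u|^2/R^2).$$

The Fourier transform of the marginal of $\nu$ on any $3N$-dimensional subspace is a dilate of $h*h$. That marginal is therefore a positive multiple of a dilate of $\hat h^2$, so it is nonnegative. Moreover,

$$\int\nu=1,\qquad\int|y|^2\nu(y)\,dy=-\frac{\kappa'(0)\,N^2m}{2\pi^2R^2}.$$

The last quantity stays bounded as $m$ grows. Fix $m$ so that it is less than $R^2$.

For functions $\varphi$ of polynomial growth, define

$$\mathcal S(\varphi)=\sum_{s\in\Lambda}\nu(s-y_0)\varphi(s),\qquad\mathcal I(\varphi)=\int\nu(y-y_0)\varphi(y)\,dy.$$

For every polynomial $p$, Poisson summation and the support of $\hat\nu$ give

$$\mathcal S(p\chi_u)=\sum_{\gamma\in\Gamma}\mathcal I(p\chi_{u+\gamma}),\qquad\mathcal I(p\chi_u)=0\ \text{ if }|u|\ge R/N. \tag{5}$$

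In particular, $\mathcal S(\Phi)=\mathcal I(\Phi)<0$.

*Step 3: positivity on short sums.* We claim that

$$\mathcal S(|\varphi|^2)\ge0\quad\text{if }\varphi=\sum_{j=1}^Jp_j\chi_{u_j},\text{ with }J\le N\text{ and each }p_j\text{ complex affine}. \tag{6}$$

Join $j$ and $l$ when $u_j-u_l$ is at distance less than $R/N$ from $\Gamma$. Shifting $u_j$ by an element of $\Gamma$ does not change $\varphi$ on $\Lambda$. So we may assume $|u_j-u_l|<R/N$ along a spanning tree of each connected component.

Within a component, $|u_j-u_l|\le(N-1)R/N$, and hence $|u_j-u_l+\gamma|\ge R/N$ for all nonzero $\gamma\in\Gamma$. Between components, that inequality holds for all $\gamma\in\Gamma$. By Equation 5,

$$\mathcal S(|\varphi|^2)=\sum_Y\mathcal I(|\varphi_Y|^2),$$

where $\varphi_Y$ is the part of $\varphi$ belonging to component $Y$.

Each $\varphi_Y(y)$ depends only on the projection of $y$ onto the span of the vectors $u_j$, $\mathrm{Re}\,\nabla p_j$ and $\mathrm{Im}\,\nabla p_j$. This span has dimension at most $3N$, so the marginal of $\nu$ on it is nonnegative. This proves (6).

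*Step 4: symmetrizing a sum of squares.* Suppose, for contradiction, that for every finite $\Sigma\subset\Lambda$ we have $f=\sum_lg_l^2$ on $\Sigma^N$, with $g_l\in V_{N-1}$. The kernel $K(\xi,\xi')=\sum_lg_l(\xi)g_l(\xi')$ is positive semidefinite and has diagonal $f$, so $|K(\xi,\xi')|^2\le f(\xi)f(\xi')$.

For $b\in\Lambda^N$ and $I\subseteq[N]$, let $b_I$ agree with $b$ on $I$ and vanish elsewhere. An $N$-fold mixed difference annihilates $V_{N-1}$. Hence, whenever all arguments lie in $\Sigma^N$,

$$\sum_{I\subseteq[N]}(-1)^{|I|}K(\xi+b_I,\xi')=0. \tag{7}$$

Let $\Sigma$ increase to $\Lambda$, and take a pointwise convergent subsequence. This gives a positive semidefinite kernel on $\Lambda^N$ that has diagonal $f$ and satisfies Equation 7. The set of all such kernels is convex and is compact under pointwise convergence. It is preserved when both arguments are translated by an element of the abelian group $\Lambda_0=\{b\in\Lambda^N:\sum_ib_i=0\}$. By the Markov–Kakutani theorem, it contains an invariant kernel.

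Realize this kernel as the Gram kernel of vectors $g(\xi)$ that span a separable complex Hilbert space. Translation by $b\in\Lambda_0$ defines a unitary operator, and these operators commute. By the spectral theorem, we may take the space to be $L^2(\mu)$, with $\Lambda_0$ acting at each point $\alpha$ through a character.

Write $g_\alpha(\xi)$ for the value of $g(\xi)$ at $\alpha$. Only countably many identities are involved. So for almost every $\alpha$, the function $g_\alpha$ transforms under $\Lambda_0$ by that character, and its mixed differences in Equation 7 vanish. Put $\varphi_\alpha(s)=g_\alpha(s,0,\dots,0)$. Then

$$\int|\varphi_\alpha(s)|^2\,d\mu(\alpha)=\Phi(s). \tag{8}$$

*Step 5: the components are short sums.* Fix such an $\alpha$. By its transformation rule, there are characters $\zeta_1=1,\zeta_2,\dots,\zeta_N$ of $\Lambda$ with

$$g_\alpha(\xi)=\Big(\prod_i\zeta_i(\xi_i)\Big)\,\varphi_\alpha\Big(\sum_i\xi_i\Big).$$

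Let $T_s$ denote the shift by $s\in\Lambda$. Vanishing of the mixed differences says that

$$\prod_{i=1}^N\big(1-\zeta_i(b_i)T_{b_i}\big)\,\varphi_\alpha=0\quad\text{for all }b_1,\dots,b_N\in\Lambda.$$

For each $i$, the operators $1-\zeta_i(s)T_s$ generate a maximal ideal $\mathfrak m_i$ of the group algebra $\mathbb C[\Lambda]$. Thus $\prod_i\mathfrak m_i$ annihilates $\varphi_\alpha$. By the Chinese remainder theorem, $\varphi_\alpha$ is a sum of functions, one for each distinct $\zeta_i$, each annihilated by a power of $\mathfrak m_i$. After such a function is multiplied by $\zeta_i$, all its differences of some fixed order vanish, so it is a polynomial. Hence

$$\varphi_\alpha=\sum_{j=1}^Jp_j\chi_{u_j},$$

with $J\le N$, nonzero polynomials $p_j$, and frequencies $u_j$ distinct modulo $\Gamma$.

It remains to bound the degrees. Let $Q_L$ be the set of lattice points whose coordinates in a fixed basis lie in $[L]$. The average of $\Phi$ over $Q_L$ is $O(L^2)$. By Equation 8 and Fatou's lemma, almost every $\alpha$ satisfies

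$$\liminf_{L\to\infty}L^{-2}\operatorname{avg}_{Q_L}|\varphi_\alpha|^2<\infty.$$

Suppose $J\ge1$, and let $\beta$ be the largest degree of a $p_j$. Then $L^{-2\beta}\operatorname{avg}_{Q_L}|\varphi_\alpha|^2$ has a positive limit. Indeed, the diagonal terms converge as Riemann sums, at least one of them to a positive value. Each cross term tends to zero, by summation by parts in a basis direction where its character is nontrivial. Hence $\beta\le1$ almost everywhere.

Now (6) applies. Since $\sum_s|\nu(s-y_0)|\Phi(s)$ is finite, Fubini's theorem gives

$$\mathcal S(\Phi)=\int\mathcal S(|\varphi_\alpha|^2)\,d\mu(\alpha)\ge0,$$

which contradicts Step 2.

*Step 6: separation.* For some finite $\Sigma$, then, $f$ lies outside the cone of sums of squares from $V_{N-1}$. This cone is closed, because it is generated by the compact set $\{g^2:g\in V_{N-1},\ \mathbb Eg^2=1\}$, whose members have mean 1. So some linear functional is nonnegative on the cone and negative on $f$. Adding a small positive multiple of the uniform average and normalizing gives $\tilde{\mathbb E}$. $\square$

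We will use products of pseudo-distributions. If $D_1$ and $D_2$ have level $t$, then so does $D_1\otimes D_2$ on $(\Sigma_1\times\Sigma_2)^n$. The reason is that its space $V_t$ lies in the tensor product of the two original spaces, and a tensor product of positive semidefinite forms is positive semidefinite.

**Lemma 2** *For every $N\ge3$ and $\eta>0$, there are binary relations $R_{ij}$, $1\le i<j\le N$, over a finite color set, with no common solution, and a pseudo-distribution of level $N-1$ under which each holds with probability at least $1-\eta$.*

**Proof** Take $f$ from Lemma 1, with $\tilde{\mathbb E}f=-\gamma<0$. Use the product of $L$ copies of its pseudo-distribution, with colors $\xi_i=(\xi_i^1,\dots,\xi_i^L)$. Let $R_{ij}$ be the relation

$$\frac1L\sum_{l=1}^Lf_{ij}(\xi_i^l,\xi_j^l)\le\tilde{\mathbb E}f_{ij}+\frac{\gamma}{N^2}.$$

A common solution would give $\frac1L\sum_lf(\xi^l)\le-\gamma/2$, although $f\ge0$. Since $N-1\ge2$, the marginal on $(\xi_i,\xi_j)$ is the $L$-fold product of a true distribution. By the law of large numbers, $R_{ij}$ has probability at least $1-\eta$ for large $L$. $\square$

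**Proof of Theorem 2** We first treat one subfamily $S\subseteq\mathcal H$ with $\mathrm{tw}(S)\ge t$. This requires $a\ge2$, so $t\ge2$. Consider the graph of $S$ without its isolated vertices. By the theorem of Seymour and Thomas [17], it has connected vertex sets $B_1,\dots,B_N$ with two properties:

- any two of them intersect or are joined by an edge;
- every set of at most $t$ vertices is disjoint from one of them.

In particular $N\ge t+1\ge3$. Apply Lemma 2 with this $N$ and a small $\eta'>0$.

Give variable $v$ a color that is a tuple $(\xi_{v,1},\dots,\xi_{v,N})$ of colors from that lemma. For $e\in S$, let the relation $C_e^S$ require that

- $\xi_{u,i}=\xi_{v,i}$ whenever $u,v\in e\cap B_i$;
- $(\xi_{u,i},\xi_{v,j})\in R_{ij}$ whenever $i<j$, $u\in e\cap B_i$ and $v\in e\cap B_j$.

These relations have no common solution. If they had one, connectivity would force the values $\xi_{v,i}$, $v\in B_i$, to share one value $\xi_i$. Any two sets $B_i,B_j$ meet a common scope in $S$, so $\xi$ would satisfy every $R_{ij}$.

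Now push forward the pseudo-distribution of Lemma 2, setting $\xi_{v,i}=\xi_i$ when $v\in B_i$ and using a fixed default otherwise. Any $t$ variables miss some $B_i$, so their colors do not depend on $\xi_i$. Thus $V_t$ pulls back into $V_{N-1}$, and the new pseudo-distribution has level $t$. Since $|e|\le t$, the colors on $e$ depend on at most $N-1$ of the $\xi_i$, which have a true joint distribution. By the union bound, $C_e^S$ fails with probability at most $N^2\eta'$.

Finally, take the product of these constructions over all $S$ with $\mathrm{tw}(S)\ge t$. If there is no such $S$, use one color. Let $C_e$ require $C_e^S$, in coordinate $S$, for every such $S$ that contains $e$. Choosing each $\eta'$ small enough gives part 2, by a union bound in the true marginal on $e$. If the family $S$ of relations satisfied by some $\sigma$ had treewidth at least $t$, then coordinate $S$ of $\sigma$ would satisfy every $C_e^S$ with $e\in S$. This is impossible, which gives part 1. $\square$

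**Proof of Theorem 3** Scale $f$ so that $0\le f\le1$. Let $K=\max|D|$ and $\tilde{\mathbb E}f=-6\delta$, so $0<\delta\le K/6$. Constants below depend only on $f$, $D$, $n$ and $t$. Since $f\ne0$, we have $r\ge1$. We may assume $r\le q^{t+1}$, as $\lambda\ge\log2$. Expectations over $\mathbf x$ and $\tau$ are uniform and independent.

*Step 1: removing convex blocks.* Every term used has values in $[0,1]$, because the terms are nonnegative and sum to $f\circ\tau$. Within one convex block, the functions with values in $[0,1]$ contain a net of radius $\delta/(Kr)$ in the maximum norm, with at most $(3Kr/\delta)^d$ points. Make each net point a semidefinite block of order 1, and replace each convex term by a nearest net point. Discard blocks of order above $r$.

We now have at most $M(3Kr/\delta)^d$ semidefinite blocks $A_j$, of orders $r_j\le r$. For each $\tau$ we have matrices $B_j^\tau\succeq0$, which are nonzero only on blocks of total order at most $r$. Each term still has values in $[0,1]$, and

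$$f_\tau(\mathbf x):=\sum_j\mathrm{Tr}(A_j(\mathbf x)B_j^\tau)\quad\text{satisfies}\quad|f_\tau(\mathbf x)-f(\tau(\mathbf x))|\le\delta/K.$$

*Step 2: rescaling.* Restrict block $j$ to the range of $\sum_{\mathbf x}A_j(\mathbf x)$, dropping it if that range is zero. Then

$$\mathcal B_j=\{B\succeq0:\ \mathrm{Tr}(A_j(\mathbf x)B)\le1\text{ for all }\mathbf x\}$$

is compact and convex. It contains every $B_j^\tau$ and some positive definite matrix. Let $Z_j$ maximize the determinant on $\mathcal B_j$. First-order optimality gives $\mathrm{Tr}(Z_j^{-1}B)\le r_j$ for all $B\in\mathcal B_j$. Also, $\mathrm{Tr}(A_j(\mathbf x)Z_j)\le1$ implies $A_j(\mathbf x)\preceq Z_j^{-1}$.

Form the block-diagonal matrices $A(\mathbf x)$, $B^\tau$ and $Z$ over the whole library. Their order $p$ satisfies $\log p=O(\lambda)$. Because unselected blocks contribute nothing,

$$\mathrm{Tr}(Z^{-1}B^\tau)\le r.$$

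Let $Q=\mathbb E_{\mathbf x}A(\mathbf x)+Z^{-1}/r$. Replace $A(\mathbf x)$ by $Q^{-1/2}A(\mathbf x)Q^{-1/2}$, and $B^\tau$ by $Q^{1/2}B^\tau Q^{1/2}$. This preserves $f_\tau$. Since $f_\tau\le2$, we obtain

$$\mathbb E_{\mathbf x}A(\mathbf x)\preceq I,\qquad A(\mathbf x)\preceq rI,\qquad\mathrm{Tr}\,B^\tau\le3. \tag{9}$$

*Step 3: a witness of low degree.* Put

$$G(\tau)=\mathbb E_{\mathbf x}\big[D(\tau(\mathbf x))\,A(\mathbf x)\big].$$

By Equation 9, its eigenvalues lie in $[-K,K]$. Since $\tau(\mathbf x)$ is uniform on $\Sigma^n$,

$$\mathbb E_\tau\mathrm{Tr}(G(\tau)B^\tau)\le\tilde{\mathbb E}f+\delta=-5\delta.$$

Let $b(\tau)\in[0,K]$ be the negative part of the least eigenvalue of $G(\tau)$. Then $\mathrm{Tr}(G(\tau)B^\tau)\ge-3b(\tau)$, so $\mathbb Eb\ge5\delta/3$. Hence $G(\tau)$ has an eigenvalue at most $-\delta$ with probability at least $\delta/(2K)$.

Let $P(\tau)$ be $(KI-G(\tau))^\ell$, multiplied by a constant so that $\mathbb E\,\mathrm{Tr}P^2=1$. Then $\mathbb E\,\mathrm{Tr}(GP^2)$ is a weighted average of the eigenvalues $y$ of $G(\tau)$, with weights $(K-y)^{2\ell}$. The eigenvalues above $-\delta/2$ have expected weight at most $p(K+\delta/2)^{2\ell}$. The expected total weight is at least $\frac{\delta}{2K}(K+\delta)^{2\ell}$. For some positive integer $\ell=O(\lambda)$, the ratio of the two is at most $\delta/(4K+2\delta)$. With this choice,

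$$\mathbb E\,\mathrm{Tr}(GP^2)\le-\delta/4. \tag{10}$$

*Step 4: using positivity.* The matrix $P$ is a sum of functions that each depend on at most $n\ell$ cells. Take its Efron–Stein decomposition $P=\sum_SP_S$. Here $S$ ranges over sets of at most $n\ell$ cells, $P_S$ depends only on the cells in $S$, and distinct components are orthogonal. In particular, $\sum_S\mathbb E\|P_S\|^2=1$ in the Frobenius norm.

For an assignment $\mathbf x$, let $P_{\mathbf x}^{\rm hi}$ be the sum of those $P_S$ for which $S$ contains more than $t$ of the cells $(v,x_v)$. Let $P_{\mathbf x}^{\rm lo}=P-P_{\mathbf x}^{\rm hi}$. A fixed $S$ enters $P_{\mathbf x}^{\rm hi}$ with probability at most $(n\ell/q)^{t+1}$ over $\mathbf x$. By Equation 9,

$$h^2:=\mathbb E\|A(\mathbf x)^{1/2}P_{\mathbf x}^{\rm hi}\|^2\le r\,(n\ell/q)^{t+1},\qquad\mathbb E\|A(\mathbf x)^{1/2}P\|^2\le1.$$

Fix $\mathbf x$ and the colors of all other cells. Each entry of $A(\mathbf x)^{1/2}P_{\mathbf x}^{\rm lo}$, as a function of $\tau(\mathbf x)$, lies in $V_t$. Therefore

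$$\mathbb E\big[D(\tau(\mathbf x))\,\|A(\mathbf x)^{1/2}P_{\mathbf x}^{\rm lo}\|^2\big]\ge0.$$

By the Cauchy–Schwarz inequality,

$$\mathbb E\,\mathrm{Tr}(GP^2)=\mathbb E\big[D(\tau(\mathbf x))\,\|A(\mathbf x)^{1/2}P\|^2\big]\ge-K(2h+h^2).$$

With Equation 10, this bounds $h$ below by a positive constant. Hence $r=\Omega((q/\ell)^{t+1})=\Omega((q/\lambda)^{t+1})$. $\square$

**Proof of Theorem 1** For part 1, detach a set $F$ that attains the minimum in Equation 2. The relaxed model has a jointree with at most $n+|F|$ clusters, each of size at most $\omega$. Apply Equation 1, and Proposition 1 with the empty partial assignment.

For part 2, suppose that every model with $\psi_e\in\{0,w_e\}$ has a certificate of error at most $\varepsilon$ and cost at most $r$. Some of these models are nonconstant, so $r\ge1$.

*Case $\omega>a$.* Let $t=\omega-1\ge a$, and let

$$\Delta=\min\{w(F):\ \mathrm{tw}(\mathcal H\setminus F)<t\}.$$

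Equation 2 gives $\Delta>\varepsilon$. Apply Theorem 2 with $\eta W<\Delta-\varepsilon$, and set

$$\Psi(\sigma)=\sum_ew_e\,\mathbf 1[\sigma_e\in C_e],\qquad f=W-\Delta+\varepsilon-\Psi.$$

Part 1 of that theorem gives $\Psi\le W-\Delta$, so $f\ge0$. Its part 2 gives $\tilde{\mathbb E}f\le\eta W-\Delta+\varepsilon<0$.

For each coloring $\tau$, the function $\Psi\circ\tau$ is the value function of a model with $\mathsf{map}^\star\le W-\Delta$. Its certificate therefore has $U\le W-\Delta+\varepsilon$. Adding a nonnegative constant to the certificate gives $f\circ\tau$, at the price of one extra block of cost 1. Theorem 3 yields $r+1=\Omega((q/\lambda)^\omega)$.

*Case $\omega=a$.* Choose a scope $e$ of size $a$, and set the other factors to zero. Restrict the library by fixing the variables outside $e$, and regard $\mathbf x_e$ as one variable with $q^a$ states. Take $\Sigma=\{0,1\}$, $\Psi(\sigma)=w_e\sigma$ and $f=w_e+\varepsilon-\Psi$. Any $D$ of mean 1 has level 0, so we can arrange $\tilde{\mathbb E}f<0$. The same argument gives $r+1=\Omega(q^a/\lambda)=\Omega((q/\lambda)^a)$.

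For part 3, let $t=\omega-1$. We need only that $\tilde{\mathbb E}f<0$ and that $D$ has nonnegative marginals on $t$ variables. If $\omega>a$, use $\Psi$, $f$ and $D$ from the first case. If $\omega=a$, use binary colors and a scope $e$ of size $a$. Let $\Psi$ be $w_e$ times the indicator of even parity on $e$, let $f=w_e+\varepsilon-\Psi$, and let $D=1+L\,(-1)^{\sum_{v\in e}\sigma_v}$ with $L$ large.

We may assume $q\ge|\Sigma|$, by decreasing $c$. Fix a coloring that uses each color at least $s=\lfloor q/|\Sigma|\rfloor$ times for each variable. Suppose $\Psi\circ\tau$ has a table certificate of error at most $\varepsilon$ and cost below $s^{t+1}$. For each variable and color, keep one state of that color, chosen uniformly and independently. A partial assignment of more than $t$ variables survives with probability at most $s^{-(t+1)}$, so some choice eliminates all such terms of the certificate. On the remaining states, $f$ is a nonnegative constant plus a nonnegative combination of indicators on at most $t$ variables. This gives $\tilde{\mathbb E}f\ge0$, a contradiction. $\square$

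**Proof of Corollary 1** Treewidth does not increase under deletion, so there is an optimal cover with $\sum_{S\ni e}y_S=1$ for every $e$. Let $U_S$ be the MAP value of the factors in $S$ alone. It has a table certificate of cost $O(q^t)$, and $U_S\le\mathsf{map}^\star$ because factors are nonnegative. Summing these certificates with weights $y_S$ certifies $U=\sum_Sy_SU_S\le\rho_t\,\mathsf{map}^\star$.

Conversely, linear programming duality gives weights $w_e\ge0$ of total $\rho_t$ such that $w(S)\le1$ whenever $\mathrm{tw}(S)<t$. Apply Theorem 2 with $(1-\eta)\rho_t>\rho$, and define $\Psi$ as in the proof of Theorem 1. Then $\Psi\le1$, so $f=\rho-\Psi\ge0$, while $\tilde{\mathbb E}f<0$. A certificate for $\Psi\circ\tau$ with ratio $\rho$ has $U\le\rho$. Adding a constant and applying Theorem 3 completes the proof. $\square$

Our last result shows that the restriction on $\lambda$ is needed. It uses the Four Russians idea [26].

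**Proposition 2** *Fix a structure and $\varepsilon$, and suppose the minimum $\omega$ in Equation 2 is attained by a set with $w(F)<\varepsilon$. For each integer $1\le s\le q^\omega$, there is a library of complexity $O(s+\log q)$ in which every model has a certificate of error at most $\varepsilon$ and cost $O(q^a+q^\omega/s)$. In particular, if $\omega>a$, then complexity $O(q^\gamma)$ lowers the exponent for every $\gamma>0$.*

**Proof** Round the factors outside $F$ up to multiples of $(\varepsilon-w(F))/|\mathcal H|$, and detach $F$. The resulting bound has error at most $\varepsilon$. Its certificate consists of the rounding differences, the tables $\max\psi_e-\psi_e$ for $e\in F$, and the cluster tables of the rounded factors from Proposition 1.

The first two kinds have $O(q^a)$ entries, for which we use table blocks. The entries of the cluster tables are bounded multiples of the rounding unit, so they have $O(1)$ possible values. Cut each cluster table into fixed groups of at most $s$ entries. Put one block of order 1 in the library for each group and each way of filling it. This library has $q^{O(1)}2^{O(s)}$ blocks, and a certificate selects one block per group. $\square$
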